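# Scalable Multi-Agent Offline Reinforcement Learning and the Price of Redundancy

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline Multi-Agent Reinforcement Learning (MARL), an agent can learn from a small dataset holding only its own actions and rewards and the states of its neighbours in an information-sharing graph. Zamboni, Brunetti and Restelli proposed the algorithm SCAM-FQI for such data and related its error to the Conditional Mutual Information (CMI) left unshared. Their guarantee involves a concentrability coefficient that is exponential in the number of agents. We determine when this dependence can be removed.

Suppose that any $k$ of the $N$ unshared variables have concentrability $O(c^k)$, and that the best $k$ of them reduce the CMI to at most $\iota c^{-\beta k}$. For every $\beta>0$ we find the minimax loss over all learners up to constant factors, and show that SCAM-FQI attains it. If the unshared variables are independent, the loss is $O(\sqrt\iota)$ uniformly in $N$ exactly when $\beta>1$. If they may be redundant, the threshold doubles to $\beta>2$. Below it the loss is amplified exponentially in $N$, even for learners given exponentially many joint samples. At $\beta=2$ the amplification is $\Theta(N^{2/3})$. For nested neighbourhoods we solve the problem for arbitrary coverage and decay profiles: the loss is determined by the area under a coverage–information curve.

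## 1 Introduction

Offline MARL is hard to scale because joint datasets cannot cover an exponentially large state-action space. Zamboni, Brunetti and Restelli [10] let each agent run Fitted Q-Iteration on a local dataset defined by an information-sharing graph. Building on the feature-selection bound of Beraha et al. [2], they argue that states with low CMI can be left out, whether they are irrelevant or redundant. However, CMI is measured under the data distribution, and [10] transfers errors to the deployed policy with a joint concentrability coefficient, which is at least the number of joint actions.

Other works avoid exponential costs through different assumptions, such as worst-case spatial decay of interactions [6], or rewards of low interaction rank with product data [11]. In causal inference, Chernozhukov et al. [3] bound omitted-variable bias by the product of a regression error and a weighting error, which again amounts to one change of measure over all omitted variables. To our knowledge, no earlier work says how fast information must decay for local coverage to suffice.

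We answer this question with matching upper and lower bounds. The upper bounds change measure a few variables at a time, along a path of neighbourhoods. The lower bounds apply to every learner, even one that pools infinitely large local datasets. The answer depends on redundancy, by which we mean statistical dependence among the unshared variables. With redundancy, two informative neighbourhoods can be disjoint, and comparing them requires coverage of their union. This doubles the required decay rate (Theorem 3.5).

**Notation.** We write $[N]=\{1,\dots,N\}$ and measure information in nats. For distributions $P,Q$ that depend on a state-action pair drawn from $d$, let
$$h_d(P,Q)=\big(\mathbb E_d\|\sqrt P-\sqrt Q\|_2^2\big)^{1/2}.$$
This satisfies the triangle inequality. We use the standard bounds $\|\sqrt P-\sqrt Q\|_2^2\le \mathrm{KL}(P\|Q)\le\chi^2(P\|Q)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the parameters $c$ and $\beta$.

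## 2 Problem Setting

We consider a finite **Markov Game** with agent set $\mathcal N$, product state and action spaces, initial distribution $\mu$ and discount $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. The team reward is $\sum_i w_ir_i(s,a)$, where $r_i\in[0,1]$ and $w$ is a probability vector. Agent $i$ is *rewarded* if $w_i>0$. A policy $\pi$ may be centralized and history-dependent. We write $V^\pi=\sum_iw_iV_i^\pi$ for its discounted return from $\mu$, $d^\pi$ for its normalized discounted occupancy, and $V^\star=\sup_\pi V^\pi$.

The graph gives agent $i$ the local state $x_i=s_{\mathcal N_i}$, where $i\in\mathcal N_i$. A joint transition consists of $(s,a)\sim\nu$, the rewards and a next state $s'$. Its *local record* is $(x_i,a_i,r_i,x_i')$. We assume that $d^\pi\ll\nu$ for all $\pi$, and that every possible value of $x_i$ or $x_i'$ occurs as a current local state with each action $a_i$. Both conditions hold when $\nu$ is the occupancy of a fully mixed behaviour policy.

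The local Bellman operator
$$\bar{\mathcal T}^iq(x_i,a_i)=\mathbb E_\nu\big[r_i+\gamma\max_bq(x_i',b)\,\big|\,x_i,a_i\big]$$
is a sup-norm contraction. Let $q_i$ be its fixed point and $v_i=\max_bq_i(\cdot,b)$. The regression target is $Y_i=r_i+\gamma v_i(x_i')\in[0,H]$.

Fix an agent $i$. An *unshared variable* is a coordinate of $(s,a)$ that is missing from $(x_i,a_i)$. For a set $T$ of unshared variables, let $U_T$ consist of $(x_i,a_i)$ and the variables in $T$. Define the *local concentrability* and the *residual information*
$$C(T)=\sup_\pi\max_{u}\frac{d^\pi(U_T=u)}{\nu(U_T=u)},\qquad I(T)=\mathbb I_\nu\big(Y_i;(s,a)\,\big|\,U_T\big),$$
where $u$ ranges over the support. The target stays fixed as $T$ varies. We call $T$ *sufficient* if $I(T)=0$. The set of all unshared variables is always sufficient.

Finally, let $P$ and $P_T$ be the laws of $Y_i$ given $(s,a)$ and given $U_T$, under $\nu$. Since $I(T)=\mathbb E_\nu\mathrm{KL}(P\|P_T)$,
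$$R(T):=h_\nu(P,P_T)\le\sqrt{I(T)}.$$

## 3 Towards the Limits of Scalable Offline MARL

We first bound the loss of SCAM-FQI by the length of a path of neighbourhoods. We then give a general way to build hard games, and use the two tools together.

**Data Collection:** A *learner* receives the exact law of every agent's local record and outputs a policy, possibly at random. It can therefore simulate independently collected local datasets of any size. For a class $\mathfrak M$ of games with their graphs and data distributions, the minimax loss is
$$\mathfrak L(\mathfrak M)=\inf_{\text{learner}}\ \sup_{\mathfrak M}\ \mathbb E\big[V^\star-V^{\hat\pi}\big].$$

**Offline Iteration:** Tabular SCAM-FQI [10] applies the empirical version of $\bar{\mathcal T}^i$ for $K$ rounds, starting in $[0,H]$, and acts greedily. Call a policy *$\xi$-greedy* if it only plays actions with $q_i(x_i,a_i)\ge v_i(x_i)-\xi$. Suppose the agents have $M$ local state-action pairs in total, each sampled at least $n_0$ times. Hoeffding's inequality at $q_i$ and contraction of the empirical operator show that, with probability $1-\delta$, the output is $\xi$-greedy for
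$$\xi=2H\gamma^K+H^2\sqrt{2\ln(2M/\delta)/n_0}.$$
Our upper bounds on $\mathfrak L$ are attained by the limit of this algorithm, for which $\xi=0$.

**Convergence Guarantees:** A *path* is a sequence $\emptyset=T_0,T_1,\dots,T_m$ of sets of unshared variables that ends in a sufficient set. The sets need not be nested. Its *length* is
$$\sum_{t=1}^m\sqrt{C(T_{t-1}\cup T_t)}\,\big(R(T_{t-1})+R(T_t)\big).$$

**Lemma 3.1.** *If there is a path of length at most $\Gamma$, then $h_{d^\pi}(P_\emptyset,P)\le\Gamma$ for every policy $\pi$.*

*Proof.* The quantity $\|\sqrt{P_S}-\sqrt{P_T}\|_2^2$ is a nonnegative function of $U_{S\cup T}$. Hence
$$h_{d^\pi}(P_S,P_T)\le\sqrt{C(S\cup T)}\,h_\nu(P_S,P_T)\le\sqrt{C(S\cup T)}\,\big(R(S)+R(T)\big).$$
Sum this along the path. At its end, $P_{T_m}=P$ almost surely under $\nu$, and so also under $d^\pi$. ∎

The next lemma combines three known ideas: telescoping of Bellman residuals [9], a total-variance bound [1], and a variance-sensitive Hellinger inequality as in [8].

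**Lemma 3.2.** *If every rewarded agent has a path of length at most $\Gamma$, then every $\xi$-greedy policy $\hat\pi$ satisfies*
$$V^\star-V^{\hat\pi}\le9H^{3/2}\Gamma+2H\xi.$$

*Proof.* Put $\tau=\sqrt H\,\Gamma$. We may assume $\tau\le1/4$, since the loss is at most $H$. Fix a rewarded agent and any policy $\pi$, and take expectations under $d^\pi$. Abbreviate $q=q_i(x_i,a_i)$, $v=v_i(x_i)$, $v'=v_i(x_i')$ and $Y=Y_i$. Let
$$e=\mathbb E[Y\mid s,a]-q,\qquad \bar e=\mathbb E|e|,\qquad \Delta=\mathbb E[v-q]\ge0.$$
Apply the flow identity $\mathbb E g(s)=(1-\gamma)\mathbb E_\mu g+\gamma\mathbb Eg(s')$ to $v_i$ and to $v_i^2$. This gives
$$V_i^\pi-\mathbb E_\mu v_i=H(\mathbb Ee-\Delta),\qquad \gamma\,\mathbb Ev'^2\le\mathbb Ev^2.\tag{1}$$
By convexity, $Y^2=((1-\gamma)Hr_i+\gamma v')^2\le H+\gamma v'^2$. Therefore
$$\mathbb E(Y-q)^2=\mathbb E[Y^2-q^2-2qe]\le H+\mathbb E[v^2-q^2]+2H\bar e\le H(1+2\Delta+2\bar e).$$

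The law $P_\emptyset$ has mean $q$. With $D=\sqrt P-\sqrt{P_\emptyset}$, we thus have
$$e=\sum_y\big(2\sqrt{P(y)}\,D(y)-D(y)^2\big)(y-q).$$
Cauchy–Schwarz and Lemma 3.1 give
$$\bar e\le2\Gamma\sqrt{H(1+2\Delta+2\bar e)}+H\Gamma^2\le2\tau(1+\Delta+\bar e)+\tau^2.$$
As $\tau\le1/4$, this implies $\bar e\le\frac92\tau+\Delta$. By (1),
$$-\tfrac92H\tau-2H\Delta\ \le\ V_i^\pi-\mathbb E_\mu v_i\ \le\ \tfrac92H\tau.$$
Use the upper bound for an optimal policy and the lower bound for $\hat\pi$, which has $\Delta\le\xi$. Then average over agents with weights $w_i$. ∎

All our lower bounds come from the following construction.

**Lemma 3.3.** *Let $Z=(Z_1,\dots,Z_N)$ be a finitely supported random vector and $z^\star$ a point of its support. Let $f$ take values in $[0,1]$, with $f(z^\star)=1$ and $p:=\Pr(f(Z)>0)\le1/2$. Put $\sigma^2(T)=\mathbb E\operatorname{Var}(f(Z)\mid Z_T)$.*

*For each $\rho\in[0,1/2]$ there are two games with agents $0,\dots,N$, in which $w_0=1$, $\mathcal N_0=\{0\}$ and the other neighbourhoods are arbitrary, such that:*

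1. *For the states of any set $T\subseteq[N]$, agent $0$ has*
$$C(T)\le\frac8{\Pr(Z_T=z^\star_T)},\qquad I(T)\le\frac{4\rho^2}{3H}\,\sigma^2(T).$$
2. *Every learner has expected loss at least $H\rho/96$ in one of the games. This holds even if it also receives up to $1/(2p)$ independent joint transitions.*

*Proof.* Let $\lambda$ be the law of $Z$, and set $m=\rho(f-\mathbb Ef)$. Then $\mathbb Em=0$, $|m|\le1/2$ and $m(z^\star)\ge\rho/2$. The games are indexed by $\theta\in\{\pm1\}$.

Agents $1,\dots,N$ have joint state $Z$, actions in $\{0,1\}$ and zero rewards. If they all play $1$, their next state is $z^\star$. Otherwise it is drawn from $\lambda(\cdot\mid Z\ne z^\star)$.

Agent $0$ has state $u\in\{\text{busy},\text{done},\text{scrap}\}$, action $b\in\{\pm1\}$ and reward $\mathbf 1\{u=\text{done}\}$. The last two states are absorbing. From busy, using independent noise, it moves to busy, done or scrap with probabilities
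$$\gamma,\qquad\frac{1+\theta b\,m(Z)}{2H},\qquad\frac{1-\theta b\,m(Z)}{2H}.$$

Initially $u=\text{busy}$ and $Z\sim\lambda$. The behaviour policy draws $b$ uniformly and lets each other agent play $1$ with probability $\lambda(z^\star)^{1/N}$, all independently. Let $\nu$ be its occupancy. Under $\nu$, the variables $u$, $Z$ and the actions are independent, and $Z\sim\lambda$. Moreover, $\nu$ does not depend on $\theta$.

*Coverage.* Under any policy, $\Pr(u_t=\text{busy})=\gamma^t$. So each value of $u_t$ has at most twice its behaviour probability. Given $u_t$ and the earlier states and actions, $Z_t$ has law $\lambda$, $\delta_{z^\star}$ or $\lambda(\cdot\mid Z\ne z^\star)$. Since $\lambda(z^\star)\le1/2$, the $T$-marginal of each is at most $2/\Pr(Z_T=z_T^\star)$ times that of $\lambda$. The action $b$ contributes another factor $2$.

*Information.* The target is a function of $(u,u')$, so $I(T)\le\mathbb I(u';(s,a)\mid U_T)$. Conditioning only on $U_T$ replaces $m$ by $m_T=\mathbb E[m\mid Z_T]$ in the law of $u'$. Bounding KL by $\chi^2$,
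$$I(T)\le\frac1H\,\mathbb E\frac{(m-m_T)^2}{1-m_T^2}\le\frac{4\rho^2}{3H}\,\sigma^2(T).$$

*Values.* For a constant $V_0$ and every policy $\pi$,
$$V_\theta^\pi=V_0+\theta g(\pi),\qquad g(\pi)=\tfrac12\sum_{t\ge0}\gamma^{t+1}\,\mathbb E\big[\mathbf 1\{u_t=\text{busy}\}\,b_t\,m(Z_t)\big].$$
Here $g$ does not depend on $\theta$, because the probability of a history that stays busy does not. Negating $b$ negates $g$, so $V_\theta^\star=V_0+G$ with $G=\sup_\pi|g(\pi)|$. The policy in which everyone always plays $1$ shows that
$$G\ge\frac{\gamma^3\,m(z^\star)}{2(1-\gamma^2)}\ge\frac{H\rho}{48}.$$

*Indistinguishability.* No local record has a law that depends on $\theta$. For agent $0$ this follows from $\mathbb Em=0$. For the others it follows by averaging over $b$, which they do not record.

The laws of one joint transition in the two games have KL divergence at most
$$\frac1H\,\mathbb E\frac{4m^2}{1-m^2}\le\frac{16\rho^2p}{3H}\le\frac{2p}3.$$
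By Pinsker's inequality, the laws of up to $1/(2p)$ transitions are within total variation $1/2$. The loss averaged over $\theta$ is therefore
$$G-\tfrac12\big(\mathbb E_+g(\hat\pi)-\mathbb E_-g(\hat\pi)\big)\ge G/2.\qquad∎$$

In these games the unshared *states* are already sufficient. Thus $I(T)$ is a CMI between the target and the remaining states, as in [10].

The lemma also shows that the bias from unshared information cannot vanish as $K$ grows. The main theorem of [10] multiplies its bias terms by $\gamma^{K-1}$, and this factor cannot be kept: those terms are incurred at every step of the recursion in its proof.

We can now solve the case of nested neighbourhoods.

**Theorem 3.4 (Area Law).** *Let $16\le C_1\le\dots\le C_L$ and $I_0\ge\dots\ge I_L=0$. Let $\mathfrak M$ be the class in which each rewarded agent has a chain $\emptyset=T_0\subseteq\dots\subseteq T_L$ with $C(T_k)\le C_k$ for $k\ge1$ and $I(T_k)\le I_k$ for $k\ge0$. Define*
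$$\Lambda=\sum_{k=1}^L\sqrt{C_k}\,\big(\sqrt{I_{k-1}}-\sqrt{I_k}\big).$$
*Then*
$$\tfrac1{384}\,H\min\{1,\sqrt H\Lambda\}\ \le\ \mathfrak L(\mathfrak M)\ \le\ 72\,H\min\{1,\sqrt H\Lambda\}.$$

*Proof.* For the upper bound, group the indices $k\ge1$ by the value of $\lfloor\log_4C_k\rfloor$. Let $k_1<k_2<\cdots$ be the last indices of the groups, and let $k_0=0$. The path through the sets $T_{k_t}$ has length at most
$$2\sum_t\sqrt{C_{k_t}I_{k_{t-1}}}=2\sum_k\big(\sqrt{I_{k-1}}-\sqrt{I_k}\big)\sum_{t:\,k_{t-1}<k}\sqrt{C_{k_t}}.$$
If $\lfloor\log_4C_k\rfloor=j$, the inner sum is at most $\sum_{l\le j}2^{l+1}\le4\sqrt{C_k}$. So the length is at most $8\Lambda$, and Lemma 3.2 applies.

For the lower bound, assume $\Lambda>0$. Take independent bits with $\Pr(Z_1\cdots Z_k=1)=8/C_k$. Let $z^\star=(1,\dots,1)$ and
$$f=\frac1\Lambda\sum_{k=1}^L\sqrt{C_k}\,\big(\sqrt{I_{k-1}}-\sqrt{I_k}\big)\,Z_1\cdots Z_k.$$
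Then $f(z^\star)=1$ and $p\le8/C_1\le1/2$. Predict $f$ from $Z_{[k]}$ by its first $k$ terms. Minkowski's inequality on the remaining terms gives $\sigma([k])\le\sqrt{8I_k}/\Lambda$. With $\rho=\frac14\min\{1,\sqrt H\Lambda\}$, the games of Lemma 3.3 lie in $\mathfrak M$ and give the claim. ∎

The quantity $\Lambda$ is the area under the staircase that plots $\sqrt C$ against $\sqrt I$. Its form recalls Stechkin's criterion for absolute convergence of orthogonal series [7].

**The Role of Redundancy in the Scalability Threshold.** The most informative neighbourhoods of different sizes need not be nested. Fix $c\ge2$, $\beta>0$, $\iota>0$ and $N\ge1$. Let $\mathfrak M_{\rm all}$ be the class in which each rewarded agent has a sufficient set $\Omega$ of $N$ unshared variables satisfying two conditions:

- **Local coverage:** $C(T)\le8c^{|T|}$ for all $T\subseteq\Omega$.
- **Information decay:** for each $0\le k<N$, some $S_k\subseteq\Omega$ of size $k$ has $I(S_k)\le\iota c^{-\beta k}$.

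We set $S_N=\Omega$. Replacing $8$ by a larger constant changes only the constants below. Let $\mathfrak M_{\rm nest}$ be the subclass in which the sets $S_k$ can be chosen nested. Let $\mathfrak M_{\rm ind}$ be the subclass in which the variables of $\Omega$ are independent under $\nu$ given $(x_i,a_i)$.

**Theorem 3.5 (Scalability Thresholds).** *For each of the three classes,*
$$\mathfrak L\asymp H\min\big\{1,\ \sqrt{H\iota}\;\Phi\big\},$$
*where the amplification factor $\Phi$ is given by the table. SCAM-FQI attains every upper bound.*

| | $0<\beta<1$ | $\beta=1$ | $1<\beta<2$ | $\beta=2$ | $\beta>2$ |
|---|---|---|---|---|---|
| $\mathfrak M_{\rm ind}$, $\mathfrak M_{\rm nest}$ | $c^{(1-\beta)N/2}$ | $N$ | $1$ | $1$ | $1$ |
| $\mathfrak M_{\rm all}$ | $c^{N/(2+2\beta)}$ | $c^{N/4}$ | $c^{(2-\beta)N/4}$ | $N^{2/3}$ | $1$ |

We prove the first row and the upper bounds of the second row here. Section 4 proves the remaining lower bounds.

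*Proof of the first row.* Apply Theorem 3.4 with $L=N$, $C_k=8c^k$ and $I_k=\iota c^{-\beta k}$ for $k<N$. Then
$$\Lambda\asymp\sqrt\iota\,\sum_{k=1}^Nc^{(1-\beta)k/2}\asymp\sqrt\iota\,\Phi.$$
The bits in its lower bound are i.i.d. Bernoulli$(1/c)$, so the hard games lie in both subclasses. Only the upper bound for $\mathfrak M_{\rm ind}$ remains.

Since $\Omega$ is sufficient, the unit vector $F=\sqrt P$ is almost surely a function of $U_\Omega$. Let $\Pi_T$ be conditional expectation given $U_T$, and put $\eta(T)^2=\mathbb E_\nu\|F-\Pi_TF\|_2^2$. The projection property gives $\eta(T)\le R(T)$. Jensen's inequality gives $\sqrt{P_T}\ge\Pi_TF$ entrywise, so
$$R(T)^2=2-2\,\mathbb E\langle F,\sqrt{P_T}\rangle\le2-2\,\mathbb E\|\Pi_TF\|_2^2=2\eta(T)^2.$$

By independence, $\Pi_S\Pi_T=\Pi_{S\cap T}$. As in the Efron–Stein inequality [5], the orthogonal decomposition
$$F-\Pi_{S\cap T}F=(F-\Pi_SF)+\Pi_S(F-\Pi_TF)$$
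yields $\eta(S\cap T)^2\le\eta(S)^2+\eta(T)^2$. Hence the nested sets $T_k=\bigcap_{l\ge k}S_l$ satisfy
$$|T_k|\le k,\qquad R(T_k)^2\le\frac{2\iota c^{-\beta k}}{1-c^{-\beta}}.$$
The path through them has length $\lesssim\sqrt\iota\,\Phi$, and Lemma 3.2 applies. ∎

*Proof of the upper bounds in the second row.* For $j<k$, a step between $S_j$ and $S_k$ in either direction has length at most $\sqrt{32\iota}\,\ell(j,k)$, where
$$\ell(j,k)=c^{(|S_j\cup S_k|-\beta j)/2}.$$
By Lemma 3.2, it suffices to go from index $0$ to index $N$ at total $\ell$-cost $\lesssim\Phi$.

*Case $\beta\le1$.* Go through $k=\lceil N/(1+\beta)\rceil$. The cost is at most $c^{k/2}+c^{(N-\beta k)/2}\le2c^{k/2}\lesssim\Phi$.

*Case $\beta>1$, $\beta\ne2$.* Visit every index in order. The cost is at most
$$\sum_{j=0}^{N-1}c^{(\min\{2j+1,N\}-\beta j)/2}.$$
For $\beta>2$ this is bounded. For $1<\beta<2$ the terms decay geometrically on both sides of $j\approx N/2$, so the sum is $\lesssim c^{(2-\beta)N/4}$.

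*Case $\beta=2$.* Now $\ell(j,k)=c^{(k-j-|S_j\cap S_k|)/2}$. A *unit step* from $j$ to $j+1$ costs at most $\sqrt c$. We show that large sets overlap enough to skip most unit steps. We may assume $N\ge512$.

For an integer $a$ with $N^{2/3}\le a<N$, consider the window of indices from $a$ to
$$a^+=\min\{N,\ a+\lfloor a^2/(4N)\rfloor\}.$$
Join two indices of the window if $|S_j\cap S_k|\ge a^2/(2N)$. A step along such an edge is *cheap*: it costs at most $c^{-a^2/(8N)}\le2^{-N^{1/3}/8}$.

This graph has at most $2N/a$ components, by the counting argument of Corrádi's lemma [4]. Indeed, choose one set from each of its $t$ components, and let $\Sigma\ge ta$ be the sum of their sizes. Apply Cauchy–Schwarz to the number of chosen sets containing each variable. Summing over ordered pairs of chosen sets,
$$\frac{\Sigma^2}N\le\sum_{j,k}|S_j\cap S_k|\le\Sigma+\frac{t^2a^2}{2N}\le\Sigma+\frac{\Sigma^2}{2N}.$$
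Hence $ta\le\Sigma\le2N$.

To cross the window, start at $a$ and follow a simple path of cheap steps to the largest index of the current component. Unless this index is $a^+$, take a unit step and repeat. The component maxima increase, so no component is entered twice. The crossing uses at most $2N/a$ unit steps and at most $a^+-a$ cheap steps.

Now reach $a_0=\lceil N^{2/3}\rceil$ by unit steps, and cross successive windows until $N$. Every window except possibly the last has $a^+-a\ge a^2/(8N)$. So for $A\le N$, at most $1+8N/A\le9N/A$ windows start in $[A,2A)$, and together they use at most $18N^2/A^2$ unit steps. Summing over $A=a_0,2a_0,4a_0,\dots$ gives at most $24N^{2/3}$ unit steps. The total cost is at most
$$\sqrt c\,\big(a_0+24N^{2/3}\big)+N\,2^{-N^{1/3}/8}\lesssim N^{2/3}.\qquad∎$$

## 4 Worst-Case Corroboration: A Plant with Status Lights

We complete the proof of Theorem 3.5 with an explicit family of production plants. Agent $0$ works on a product, as in Lemma 3.3. Each of the other $N$ machines has a status light.

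Let $E\subseteq[N]$ be the set of dark lights. It contains each machine independently with probability $1/c$. The plant has an alarm level $f=f(E)\in[0,1]$, with $f([N])=1$, which every other light displays:
$$Z_j=\begin{cases}\text{dark}&\text{if }j\in E,\\ f(E)&\text{if }j\notin E.\end{cases}$$
Since $Z$ determines $E$, the alarm level is a function of $Z$. Let $z^\star$ be the all-dark state. Then $\Pr(Z_T=z_T^\star)=c^{-|T|}$, so Lemma 3.3 gives local coverage. A single lit light reveals $f$, so for every constant $y$,
$$\sigma^2(T)\le\mathbb E\big[(f-y)^2\,\mathbf 1\{T\subseteq E\}\big].\tag{2}$$

Suppose that $p\le1/2$ and that, for each $0\le j<N$, some set $S_j$ of size $j$ satisfies
$$\sigma^2(S_j)\le c^{-\beta j}/B.\tag{3}$$
Lemma 3.3 with $\rho=\frac12\min\{1,\sqrt{H\iota B}\}$ then gives games in $\mathfrak M_{\rm all}$ that force a loss of $\frac H{192}\min\{1,\sqrt{H\iota B}\}$. It remains to find alarm rules with $B\gtrsim\Phi^2$.

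**Above the Threshold.** Take $f=\mathbf 1\{1\in E\}$. Then $p=1/c$, and every set containing machine $1$ has $\sigma=0$. So (3) holds with $B=1$. This settles $\beta>2$, and also $\beta=2$ when $N<6$.

**Below the Threshold.** Let $\beta<2$ and $k=\lceil N/(1+\min\{\beta,1\})\rceil$. Let $W$ be the last $k$ machines and take $f=\mathbf 1\{W\subseteq E\}$. Then $p=c^{-k}\le1/2$.

For $j\ge k$, let $S_j$ contain $W$, so that $\sigma(S_j)=0$. For $j<k$, let $S_j$ be the *first* $j$ machines. By (2) with $y=0$,
$$\sigma^2(S_j)\le c^{-\min\{N,\,j+k\}}.$$
The function $j\mapsto\min\{N,j+k\}-\beta j$ is concave. As $2k\ge N$, its values at $0$ and $k$ are $k$ and $N-\beta k$. The second is the smaller, because $k\ge N/(1+\beta)$. So (3) holds with
$$B=c^{N-\beta k}\ge c^{-2}\Phi^2.$$

**At the Threshold.** Let $\beta=2$ and $N\ge6$. Put $t=\lfloor(N/6)^{1/3}\rfloor$ and $L=2t^2$. We use a residue code to build sets $S_0,\dots,S_L$ with
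$$|S_k|=k,\qquad|S_j\cap S_k|\le\frac{k-j}2\quad\text{for }j<k.\tag{4}$$

Label distinct machines by the triples $(n,x,y)$ with $2t\le n<4t$, $x\in\mathbb Z/n\mathbb Z$ and $y\in[t]$. There are $t^2(6t-1)\le N$ such triples. For each $k$, exactly $L$ triples have $x\equiv k\pmod n$. Let $S_k$ consist of any $k$ of them.

A triple in $S_j\cap S_k$ must have $n\mid k-j$. At most $(k-j)/(2t)$ of the moduli divide $k-j$, since their cofactors are distinct positive integers no larger than $(k-j)/(2t)$. Each modulus contributes at most $t$ triples. This proves (4).

Define
$$J=\max\{k\le L:S_k\subseteq E\},\qquad f=\frac{(J-t^2)_+}{t^2}.$$
Then $f([N])=1$ and $p\le\sum_{k>t^2}c^{-k}\le c^{-t^2}\le1/2$.

On the event $S_j\subseteq E$ we have $J\ge j$. By (4), $|S_j\cup S_{j+d}|\ge2j+d/2$. So (2) with $y=(j-t^2)_+/t^2$ gives
$$\sigma^2(S_j)\le\frac1{t^4}\sum_{d=1}^{L-j}d^2\,c^{-|S_j\cup S_{j+d}|}\le\frac{c^{-2j}}{t^4}\sum_{d\ge1}d^2\,2^{-d/2}\le\frac{49}{t^4}\,c^{-2j}.$$
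For $j=L$ the first sum is empty, so $\sigma(S_L)=0$. For $j>L$, take any superset of $S_L$ of size $j$. Thus (3) holds with $B=t^4/49\asymp N^{4/3}$. This completes the proof of Theorem 3.5. ∎

**Comments on the Constructions.**

*(i) The gap is exponential in simple games.* Take $c=2$ and $\beta=3/2$. With independent unshared states, SCAM-FQI loses $O(H^{3/2}\sqrt\iota)$ for every $N$. With status lights, every learner loses $\Omega(H)$ already at $\iota=2^{-N/4}/H$. In this example each agent has three states and two actions, and the data come from the uniform policy.

*(ii) Joint data do not remove the threshold.* By Lemma 3.3, the lower bounds still hold with up to $\frac12c^{N/2}$ joint transitions when $\beta<2$. When $\beta=2$ they hold with up to $\frac12c^{t^2}$, where $t^2\asymp N^{2/3}$. Collecting that many transitions on a denser graph therefore cannot help.

*(iii) The layout matters even without redundancy.* The experiments of [10] share states up to a given distance in the plant. Let $T_d$ be the other machines within distance $d$, with $C(T_d)\le8c^{|T_d|}$ and $I(T_d)\le\iota c^{-\beta d}$. In Theorem 3.4 this gives
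$$\Lambda\asymp\sqrt\iota\,\sum_dc^{(|T_d|-\beta d)/2}.$$
Its hard games fit the layout if $Z_d$ is replaced by a product of Bernoulli$(1/c)$ bits, one for each machine at distance $d$. On a line, where $|T_d|=2d$, the area stays bounded exactly when $\beta>2$. On a planar grid, where $|T_d|\asymp d^2$, it is unbounded for every $\beta$.

## 5 Conclusions

We determined, up to constant factors, the loss that unshared information forces on learners using per-agent datasets under local coverage. SCAM-FQI is minimax optimal in every class considered, without knowing the class or its parameters. Its guarantee can be made independent of the number of agents when information decays faster than the cost of coverage grows, provided the unshared variables are independent or the neighbourhoods are nested. In general the decay must be more than twice as fast, and no algorithm can lower this threshold.

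**Comments on Practical Applicability.** The results concern worst-case games and tabular local regressors. The information profile refers to the target of the graph in use, and estimating it requires data beyond the local records. When a profile is available, the way it was obtained matters. Forward selection and backward elimination [2] with a fixed target produce nested sets, so Theorem 3.4 applies to their curves directly. Best-subset selection produces a curve that is at least as low, but that curve alone certifies scalability only at the doubled rate.
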